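\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\def\RR{\mathbb R}
\def\ep{\varepsilon}
\def\dR{\Delta\mathcal{R}}
\def\dE{\Delta\mathcal{E}}
\numberwithin{equation}{section}

\title{\textbf{Sharp comparison theorems on multicategory large-margin learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We extend the comparison theorem of Fan and Xiang for large-margin unified machines (LUMs) from two classes to $k$ classes. For the whole multicategory LUM family with finite $p$, we determine whether the best comparison inequality is linear, is of square-root type, or does not exist. In every linear case we find the exact constant. If the loss puts positive weight on the true class, the linear inequality fails for $k\ge4$, and for $k=3$ it holds exactly below an explicit threshold. We also find the order of the best square-root constant, uniformly in $k$ and in that weight, the order of the whole comparison function, and the optimal exponent under a noise condition.
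\end{abstract}

\section{Introduction}
Large-margin classifiers are trained with a convex loss and judged by their misclassification error. A comparison theorem converts a bound for the first criterion into a bound for the second. The large-margin unified machines (LUMs) of \cite{LZW} form a family of losses that contains distance-weighted discrimination (DWD) \cite{MTA} and has the support vector machine as a limit. Fan and Xiang \cite{FX} proved comparison theorems for binary LUMs; see also \cite{BFX}. Zhang and Liu \cite{ZL13} introduced multicategory LUMs and studied their Fisher consistency and asymptotic behaviour. We ask which comparison theorems hold for this larger family.

Let $X$ be a compact domain of $\RR^d$, let $Y=\{1,\dots,k\}$, and let $P$ be a probability measure on $X\times Y$ with marginal $P_X$ and class probabilities $\eta_j(x)=P(y=j|x)$. The misclassification error $\mathcal R(\mathcal C)=\hbox{Prob}\{\mathcal C(x)\ne y\}$ is smallest for the Bayes rule $f_c$, which selects a most probable class. We use score functions $f$ with values in
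$$S=\{v\in\RR^k: v_1+\dots+v_k=0\}.$$
The classifier $\mathcal C_f$ selects the first index at which $f(x)$ is largest.

\begin{defi}
Let $0\le p<\infty$, $0<q\le\infty$ and $0\le\gamma\le1$. Put $V(t)=1-t$ for $t<\frac p{1+p}$, and
$$V(t)=\frac1{1+p}\Big(\frac q{(1+p)t-p+q}\Big)^q\qquad\hbox{for } t\ge\frac p{1+p}.$$
The multicategory LUM loss \cite{ZL13} is
\begin{equation}\label{loss}
V_\gamma(v,y)=\gamma V(v_y)+(1-\gamma)\sum_{j\ne y}V(-v_j),\qquad v\in S,\ y\in Y.
\end{equation}
Here and below, formulas with $q=\infty$ are understood as limits.
\end{defi}

For $\gamma=0$ this loss has the form proposed in \cite{LLW}. For $\gamma=1$ it is the loss of the angle-based LUM \cite{ZL14}, and it includes multicategory DWD \cite{WZ}. Write $\mathcal E(f)=\int V_\gamma(f(x),y)\,dP$ and
$$\dR(f)=\mathcal R(\mathcal C_f)-\mathcal R(f_c),\qquad \dE(f)=\mathcal E(f)-\inf_{\tilde f}\mathcal E(\tilde f),$$
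where the infimum is over all measurable $\tilde f:X\to S$. Throughout,
$$\ep=1-\gamma,\qquad b=\frac p{1+p},\qquad \alpha=\frac q{q+1},\qquad L=\frac{1+p}\alpha .$$

When $k=2$, (\ref{loss}) is the binary LUM loss for every $\gamma$, so \emph{we take $\gamma=0$ when $k=2$}. For this case, \cite[Theorem 1]{FX} states that $\dR\le\frac{p+1}p\dE$ if $p>0$. For $p=0$ it states that $\dR\le C_q\sqrt{\dE}$, where $C_q=2\sqrt{(q+1)/q}$ for finite $q$ and $C_\infty=\sqrt2$. Our first theorem contains this result and gives the optimal exponent for every $k$ and $\gamma$.

\begin{thm}\label{t1}
Let $k\ge2$, $0\le p<\infty$, $0<q\le\infty$ and $0\le\gamma\le1$.

(1) There is a finite $C$ such that
\begin{equation}\label{lin}
\dR(f)\le C\,\dE(f)\qquad\hbox{for all $P$ and $f$}
\end{equation}
if and only if one of the following holds:
\begin{itemize}
\item[(A)] $\gamma=0$ and $p>0$;
\item[(B)] $k=3$, $\gamma>0$ and $2(1-\gamma)<(1-2\gamma)(1+p/q)^{q+1}$.
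\end{itemize}
In case (A) the smallest constant is $(p+1)/p$. In case (B) it is
\begin{equation}\label{CB}
\frac{2(1+p)}{p-q\big(\rho^{1/(q+1)}-1\big)},\qquad\hbox{where }\rho=\frac{2-2\gamma}{1-2\gamma}.
\end{equation}

(2) If $\gamma<1$, then for all $P$ and $f$,
\begin{equation}\label{sq}
\dR(f)\le\frac{\sqrt{2L}}{1-\gamma}\sqrt{\dE(f)}.
\end{equation}
Outside (A) and (B), no exponent larger than $1/2$ is possible, with any constant.

(3) If $\gamma=1$ and $k\ge3$, there are $P$ and $f_n$ with $\dE(f_n)\to0$ and $\dR(f_n)=1$.
\end{thm}

For example, take the DWD loss $p=q=1$ and $k=3$. The best linear constant is $2$ at $\gamma=0$ and $4/(2-\sqrt\rho)$ for $0<\gamma<1/3$. For $1/3\le\gamma<1$ the best exponent is $1/2$. For $p=\gamma=0$, the constant in (\ref{sq}) is $\sqrt{2(q+1)/q}$. It is smaller than $C_q$ for finite $q$, and (\ref{unif}) below shows that no smaller constant works for all $k$.

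In general the constant in (\ref{sq}) does not show the true effect of $k$ and $\gamma$. Let $K=K(k,\gamma)$ be the largest number such that
$$K\,\dR(f)^2\le\dE(f)\qquad\hbox{for all $P$ and $f$}.$$
We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Unless we say otherwise, the constants depend only on $p$ and $q$.

\begin{thm}\label{t2}
Uniformly in $k\ge3$ and $0<\ep=1-\gamma\le1$,
$$K\asymp\begin{cases}
\ep^\alpha(1+k\ep),& \hbox{if } p>0,\\[2pt]
\min\big\{\ep^\alpha\sqrt{1+k\ep},\ 1/\ep\big\},&\hbox{if } p=0.
\end{cases}$$
\end{thm}

So for $p>0$ and fixed $\gamma<1$, the constant in (\ref{sq}) can be divided by a factor of order $\sqrt k$, and by no more. When $\gamma$ stays away from $1$ we can describe the whole optimal comparison function
$$\Psi(\delta)=\inf\{\dE(f):\ P,f\hbox{ with }\dR(f)\ge\delta\}.$$

\begin{thm}\label{t3}
Fix $\gamma_0<1$. For $k\ge4$, $0\le\gamma\le\gamma_0$ and $0<\delta\le1$,
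$$\Psi(\delta)\asymp\varphi(\delta):=\begin{cases}
\min\{\delta+k\delta^2,\ k\delta^2/\gamma\},&\hbox{if }p>0,\\
\delta^2+k\delta^3,&\hbox{if }p=0.
\end{cases}$$
The constants depend only on $p,q,\gamma_0$, and $1/0=\infty$.
\end{thm}

To compare different values of $k$, one may divide the loss by $V_\gamma(0,y)\asymp1+k\ep$. For $p>0$ the best square-root constant then has order $(1-\gamma)^{-\alpha/2}$ for all $k\ge3$. For $p=0$ and fixed $\gamma<1$, the best exponent that holds uniformly in $k$ is then $1/3$.

Conditions on $P$ improve part (2) of Theorem \ref{t1} and restore a comparison inequality in the setting of part (3). We use the standard multicategory form of the noise condition of \cite{Ts}.

\begin{defi}
Let $\omega(x)$ be the difference between the two largest entries of $\eta(x)$. The measure $P$ has noise exponent $0<\tau<\infty$, with constant $C_\tau>0$, if
\begin{equation}\label{noise}
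P_X(\{x:\omega(x)\le C_\tau r\})\le r^\tau\qquad\hbox{for all }r>0.
\end{equation}
\end{defi}

\begin{thm}\label{t4}
(1) If $\gamma<1$ and (\ref{noise}) holds, then
$$\dR(f)\le2\,C_\tau^{-\frac\tau{\tau+2}}\big(\dE(f)/K\big)^{\frac{\tau+1}{\tau+2}}.$$
Outside (A) and (B), no larger exponent holds uniformly over the measures satisfying (\ref{noise}) with $C_\tau=1/2$.

(2) Let $\gamma=1$ and $k\ge3$. If $I=\int_X(\min_j\eta_j(x))^{-\alpha}\,dP_X$ is finite, then $\dR(f)\lesssim\sqrt{I\,\dE(f)}$. The power $\alpha$ cannot be replaced by a smaller one.
\end{thm}

\section{Proof of Comparison Theorems}
Let $u=-V'$ and $\ell=u^{\alpha-1}$. For finite $q$ we have $\ell(r)=1+(1+p)(r-b)_+/q$ and $u=\ell^{-(q+1)}$. For $q=\infty$ we have $\ell=1$ and $u(r)=e^{-(1+p)(r-b)_+}$. Thus $u$ is positive, nonincreasing and $L$-Lipschitz. It equals $1$ on $(-\infty,b]$, tends to $0$ at $+\infty$, and satisfies $u'=-Lu/\ell$ on $(b,\infty)$. Since $\int_0^\infty u=1$, and by the explicit formulas,
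\begin{equation}\label{u1}
u(y)\le1/y,\qquad 1-u(b+y)\asymp\min\{y,1\}\qquad(y>0).
\end{equation}
Moreover, for $t\ge0$,
\begin{equation}\label{u2}
u(t-y)-u(t+y)\lesssim\begin{cases}
y\,u(t)/\ell(t),&\hbox{if }0\le y\le\ell(t)/(2L),\\
y/(1+t)^2,&\hbox{if }0\le y\le(t+b)/2.
\end{cases}
\end{equation}
Indeed, in the first case $u$ and $\ell$ change by bounded factors on $[t-y,t+y]$. In the second case, use $|u'(r)|\lesssim(1+r_+)^{-2}$ and $t-y\ge(t-1)/2$.

For a probability vector $\eta$ and $v\in S$, the conditional risk is
\begin{equation}\label{Phi}
\Phi_\eta(v)=\sum_l\eta_lV_\gamma(v,l)=\ep\sum_lV(-v_l)-\sum_l\eta_lW(v_l),
\end{equation}
where $W(r)=\ep V(-r)-\gamma V(r)$. The function $W$ is increasing and has slope $1$ on $[-b,b]$. If $j$ is the class selected by $v$, put
$$\delta(\eta,v)=\max_l\eta_l-\eta_j,\qquad D(\eta,v)=\Phi_\eta(v)-\inf_S\Phi_\eta.$$
Near-minimizers can be chosen measurably from a countable dense subset of $S$, so
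$$\dR(f)=\int_X\delta(\eta(x),f(x))\,dP_X,\qquad\dE(f)=\int_XD(\eta(x),f(x))\,dP_X.$$
By Jensen's inequality, a pointwise bound $D\ge\psi(\delta)$ with $\psi$ convex gives $\dE\ge\psi(\dR)$. Conversely, each pair $(\eta,v)$ is realized by a one-point marginal. In particular $K=\inf_{\delta>0} D/\delta^2$.

To prove $D\ge\psi(\delta)$ for a continuous $\psi$, we may assume that all $\eta_l$ are positive. To see this, replace $\eta$ by $(1-\lambda)\eta+\lambda(1/k,\dots,1/k)$. The minimal risk is then at least $(1-\lambda)\inf\Phi_\eta$, and we let $\lambda\to0$.

Define
$$s(r)=\ep+\gamma u(r),\qquad T_l(r)=\eta_l\,s(r)+\ep(1-\eta_l)\big(1-u(-r)\big).$$
Note that $\max\{\ep,u\}\le s\le1$. Each $T_l$ is nonincreasing, and $T_l=\eta_ls$ on $[-b,\infty)$. Since $\partial\Phi_\eta/\partial v_l=\ep-T_l(v_l)$, for all $v,w\in S$ and $\theta\in\RR$ we have
\begin{equation}\label{diff}
\Phi_\eta(v)-\Phi_\eta(w)=\sum_l\int_{w_l}^{v_l}(\theta-T_l).
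\end{equation}
It follows that
\begin{equation}\label{dual}
D(\eta,v)\le\sum_l\ \sup_{r\in\RR}\int_{v_l}^r(T_l-\theta).
\end{equation}
The $l$th term vanishes if $T_l(v_l)=\theta$. In particular, $v$ minimizes $\Phi_\eta$ if all the numbers $T_l(v_l)$ agree.

The first two lemmas have a common setting. All $\eta_l$ are positive, $a=\eta_i=\max_l\eta_l$, the vector $v$ selects the class $j$, and $\delta=a-\eta_j>0$. We write $D=D(\eta,v)$. As $V(r)\ge(1-r)_+$, the function $\Phi_\eta$ is coercive on $S$ and has a minimizer $g$. By (\ref{Phi}) we may exchange two entries of $g$ so that $g_i=\max g\ge0$. By the Lagrange condition, the numbers $T_l(g_l)$ have a common value
$$\theta=a\,s(g_i)\ge\ep a.$$
The functions $D_l(r)=\int_{g_l}^r(\theta-T_l)$ are convex and nonnegative, and they vanish at $g_l$. By (\ref{diff}), $D(\eta,w)=\sum_lD_l(w_l)$ for $w\in S$. Finally, let
$$t=\min\{\max v,\max g\}\ge0.$$
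We first move two scores in opposite directions, a device familiar from \cite{Zh,APS,MMZ23}.

\begin{lem}\label{l1}
We have $D\ge\ep^2\delta^2/(2L)$, and $D\ge b\delta$ if $\gamma=0$. Moreover,
\begin{align}
D&\gtrsim\begin{cases}\delta^2s(t)^\alpha/a,&\hbox{if }p>0,\\ \delta^2\min\{s(t)^\alpha/a,\ 1/\ep\},&\hbox{if }p=0,\end{cases}\label{I}\\
D&\gtrsim\ep\delta\min\Big\{t+b,\ \frac{\ep\delta(1+t)^2}{\gamma a}\Big\}.\label{II}
\end{align}
\end{lem}

\begin{proof}
If $t=g_i$, then $g_j\le t\le v_j$. If $t=v_j$, then $v_i\le t\le g_i$. In both cases $D\ge D_i(t)+D_j(t)$. Subtracting the nonnegative number $D_i(t+z)+D_j(t-z)$ gives, for every $z\ge0$,
$$D\ge\int_0^zG(y)\,dy,\qquad G(y)=T_i(t+y)-T_j(t-y).$$
Here $G(0)=\delta s(t)\ge\ep\delta$. The two summands of $T_j$ vary on disjoint half-lines. Hence $G$ is Lipschitz on $[0,\infty)$ with constant $L(\gamma a+\max\{\gamma\eta_j,\ep\})\le L$, and $z=\ep\delta/L$ gives the first claim. If $\gamma=0$, then $G=\delta$ on $[0,b]$, which gives the second.

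For the other claims we use
\begin{equation}\label{G}
G(y)\ge\delta s(t)-\gamma a\big[u(t-y)-u(t+y)\big]-\ep L(y-t-b)_+.
\end{equation}
Let $z_1=c\,\delta\ell(t)/a\le c\,\ell(t)$, with $c=c(p,q)>0$ small. By (\ref{u2}), the first subtracted term is at most $\delta s(t)/4$ on $[0,z_1]$. Suppose that $p>0$ or $t\ge1$. Then $\ell(t)\lesssim t+b$, so the last term vanishes on $[0,z_1]$ for small $c$. Thus
$$D\gtrsim\delta s(t)z_1\gtrsim\delta^2s(t)\ell(t)/a\ge\delta^2s(t)^\alpha/a,$$
because $\ell=u^{\alpha-1}\ge s^{\alpha-1}$. If $p=0$ and $t<1$, take $z=\min\{z_1,\delta s(t)/(4\ep L)\}$. Then $D\ge\delta s(t)z/2$ and $s(t)\ge u(1)$. This proves (\ref{I}).

For $y\le(t+b)/2$, (\ref{u2}) and (\ref{G}) give $G(y)\ge\ep\delta-C\gamma ay/(1+t)^2$. Integrating as long as this is at least $\ep\delta/2$ proves (\ref{II}).
\end{proof}

The dependence on $k$ comes from the other coordinates. Unlikely classes need negative scores, and the constraint $\sum_l v_l=0$ then forces $t$ to be large.

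\begin{lem}\label{l2}
Let $\ep>0$ and $\beta=b+a/(4L)$. Suppose that $D<k\ep a\beta/16$.

(i) If $k\ep a\ge4$, then $t\ge k\ep a\beta/8$.

(ii) If $k\ep a\beta\ge12$, then $t\ge ka\beta/8$.
\end{lem}

\begin{proof}
Note that $\beta\le1$, since $1/L\le1-b$. Put $\theta_0=\ep a\le\theta$. Let $w\in S$ and $M=\max w\ge0$. Suppose that for each $l$ either $r_l=M$ or $T_l(r_l)\le3\theta_0/4$. Then $D_l(w_l)\ge\theta_0(w_l-r_l)/4$. This is trivial if $w_l\le r_l$, and otherwise it follows from $D_l'\ge\theta_0/4$ on $[r_l,w_l]$. Summing,
\begin{equation}\label{cert}
D(\eta,w)\ge-\frac{\theta_0}4\sum_lr_l.
\end{equation}
If $\eta_l\le\theta_0/2$ we take $r_l=-\beta$. This is allowed because $T_l(-\beta)\le\eta_l+\ep L(\beta-b)\le3\theta_0/4$. At most $2/\theta_0$ classes remain.

For (i), take $r_l=M$ for all remaining classes. Then (\ref{cert}) gives
$$D(\eta,w)\ge k\theta_0\beta/8-M/2.$$
For (ii), take $r_l=4\eta_l/\theta_0$ when $\theta_0/2<\eta_l\le a/2$. By (\ref{u1}), $T_l(r_l)\le\ep\eta_l+\eta_l/r_l\le3\theta_0/4$, and these $r_l$ sum to at most $4/\theta_0$. Take $r_l=M$ for the other classes, which number at most $2/a$. Then
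$$D(\eta,w)\ge\frac{\theta_0}4\Big(k\beta-\frac6{\theta_0}-\frac{2M}a\Big)\ge\frac{k\theta_0\beta}8-\frac{\ep M}2.$$
In each case the claim follows by taking $w=v$ and $w=g$.
\end{proof}

The last lemma produces examples by perturbing a tie between two classes. Let $e_l$ denote the coordinate vectors.

\begin{lem}\label{l3}
Let $\gamma>0$. Suppose that $\eta_1=\eta_2=a=\max\eta$, that $v_1=v_2=t=\max v>b$, and that all $T_l(v_l)$ agree. Let $0<h\le t-b$, $\mu=|u'(t+h)|$ and $0<\delta\le2\gamma a\mu h$. Then $\tilde\eta=\eta+\frac\delta2(e_2-e_1)$ satisfies
$$\delta(\tilde\eta,v)=\delta,\qquad D(\tilde\eta,v)\le\frac{s(t-h)^2}{4\gamma a\mu}\,\delta^2.$$
In particular $K\le s(t)^2/\big(4\gamma aL\,u(t)^{2-\alpha}\big)$.
\end{lem}

\begin{proof}
Since $\mu h\le1$, $\tilde\eta$ is a probability vector, and $v$ selects class $1$. Apply (\ref{dual}) to $\tilde\eta$ with $\theta=as(t)$. Only $l=1,2$ contribute, and $T_1(t)\le\theta\le T_2(t)$. For $0\le y\le h$, both $T_2(t+y)-\theta$ and $\theta-T_1(t-y)$ are at most $\delta s(t-h)/2-\gamma a\mu y$. Both are therefore nonpositive at $y=h$, and by monotonicity for $y\ge h$. So each term is at most $\delta^2s(t-h)^2/(8\gamma a\mu)$. The last claim follows as $h\to0$.
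\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t1}}]
For (3), take $\eta=e_2$ and $v=(n,n,-2n,0,\dots,0)$. Then $\delta=1$ and $D\le V(n)\to0$. From now on $\gamma<1$. Lemma \ref{l1} gives (\ref{sq}), and it gives (\ref{lin}) with $C=1/b$ in case (A). It remains to treat (B), to show that the linear constants are optimal, and to find pairs with $\delta\to0$ and $D=O(\delta^2)$ in all other cases.

\smallskip
Case I: $p=0$ or $\gamma=0$. For $\delta\le1/(k-1)$, let $a=(1+\delta)/k$, $\eta=(a-\delta,a,\dots,a)$ and $v=0$. Use (\ref{dual}) with $\theta=a$. Only $l=1$ contributes, and $\eta_1\le1/k$. For any $p$ and any $\gamma<1$ we obtain
\begin{equation}\label{unif}
D\le\int_0^\infty\Big[\delta-\ep\frac{k-1}k\big(1-u(y)\big)\Big]_+dy
=b\delta+\Big(\frac k{2L\ep(k-1)}+o(1)\Big)\delta^2
\end{equation}
as $\delta\to0$. Thus $1/b$ is optimal in case (A), and $D=O(\delta^2)$ if $p=0$.

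\smallskip
Case II: $p,\gamma>0$ and $k\ge4$. Let $m=\lceil k/3\rceil\ge2$ and $\lambda=(k-m)/m\in[1,2]$. By the intermediate value theorem there is $\sigma>0$ with
$$\ep\big(1-u(\sigma)\big)=s(\lambda\sigma)/m.$$
Let $\eta$ be uniform on the first $m$ classes. Let $v_l=t:=\lambda\sigma$ for $l\le m$ and $v_l=-\sigma$ for $l>m$. Then $v\in S$ and all $T_l(v_l)$ agree.

From $s\ge\ep$ we get $1-u(\sigma)\ge1/m$, so $\sigma\ge b+1/(Lm)$. From $s(\lambda\sigma)\le\ep+u(\sigma)$ and $m\ge2$ we get $u(\sigma)\ge\ep/3$, so $\sigma\le3/\ep$. Since $m=2$ for $k\le6$ and $\lambda\ge4/3$ for $k\ge7$,
$$b+h\le t\le6/\ep,\qquad\hbox{where }h=\min\{b/3,1/(2L)\}.$$
Lemma \ref{l3} now gives pairs with
\begin{equation}\label{four}
D\le Ck\delta^2/\gamma\qquad\hbox{for every }0<\delta\le c\gamma/k.
\end{equation}
For $\gamma\le\gamma_0<1$, the constants $c,C$ depend only on $p,q,\gamma_0$.

\smallskip
Case III: $p,\gamma>0$, $k=3$ and $2(1-\gamma)>(1-2\gamma)(1+p/q)^{q+1}$. Let $F(t)=\ep(1-u(2t))-s(t)/2$. As $u(2b)=(1+p/q)^{-(q+1)}$, the assumption says that $F(b)<0$. Also $F(+\infty)=\ep/2$. So $F(t)=0$ for some $t>b$. Lemma \ref{l3} applies to $\eta=(\frac12,\frac12,0)$ and $v=(t,t,-2t)$, and it gives $D=O(\delta^2)$.

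\smallskip
Case IV: $\gamma>0$, $k=3$ and $2(1-\gamma)\le(1-2\gamma)(1+p/q)^{q+1}$. Now $\gamma<1/2$, and there is $\sigma_*\in(b,2b]$ with $u(\sigma_*)=1/\rho=1-1/(2\ep)$. Put
$$\kappa=b-\frac{\sigma_*}2=\frac{p-q(\rho^{1/(q+1)}-1)}{2(1+p)}.$$
Then $\kappa>0$ exactly when (B) holds. We claim that $D\ge\kappa\delta$ for all pairs with $\delta>0$. Relabel the classes so that $\eta_1=\max\eta$, $v_2=\max v$ and $\delta=\eta_1-\eta_2$. Suppose that $\eta'$ arises from $\eta$ by moving mass to class $2$, and that $g$ minimizes $\Phi_{\eta'}$. By (\ref{Phi}), $\Phi_\eta(v)\ge\Phi_{\eta'}(v)\ge\Phi_{\eta'}(g)$. Hence
\begin{equation}\label{pool}
D(\eta,v)\ge\Phi_{\eta'}(g)-\Phi_\eta(g)=\sum_l(\eta_l-\eta'_l)W(g_l).
\end{equation}
If $\eta_3>1/3$, then $\eta_1>1/3$ too. We may take $\eta'$ uniform and $g=(b,-b,0)$, and (\ref{pool}) gives $D\ge b\delta$. If $\eta_3\le1/3$, take $\eta'=(a,a,1-2a)$ with $a=(\eta_1+\eta_2)/2\in[\frac13,\frac12]$. Choose $\sigma\in[b,\sigma_*]$ with
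$$1-u(\sigma)=\frac{3a-1}{2a\ep}\in\Big[0,\frac1{2\ep}\Big],$$
and let $g=(b,\sigma-b,-\sigma)$. For $\eta'$, all three numbers $T_l(g_l)$ equal $a$, so $g$ is a minimizer. Now (\ref{pool}) gives $D\ge\delta(2b-\sigma)/2\ge\kappa\delta$. This proves the claim.

Conversely, apply (\ref{dual}) with
$$\eta=\Big(\frac{1-\delta}2,\frac{1+\delta}2,0\Big),\qquad v=\Big(\frac{\sigma_*}2,\frac{\sigma_*}2,-\sigma_*\Big),\qquad\theta=\frac{1-\delta}2.$$
The first term is zero. For $r\ge\sigma_*/2$ we have $T_2(r)-\theta=\delta-\gamma\eta_2(1-u(r))$. As $\gamma>0$, the second term is $\kappa\delta+O(\delta^2)$. Finally $T_3(-\sigma_*)-\theta=\delta/2$ and $T_3'(-\sigma_*)<0$, so the third term is $O(\delta^2)$. Thus $D\le\kappa\delta+O(\delta^2)$. This shows that $1/\kappa$, which is (\ref{CB}), is optimal in case (B), and that $D=O(\delta^2)$ at the threshold $\kappa=0$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t2}}]
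We first bound $K$ from below, in the setting of Lemmas \ref{l1} and \ref{l2}. Suppose that $k\ep a\beta<12$. Then $1/a\gtrsim1+k\ep$ if $p>0$, and $1/a\gtrsim\sqrt{1+k\ep}$ if $p=0$. The required bound follows from (\ref{I}) and $s(t)\ge\ep$.

Suppose that $k\ep a\beta\ge12$, so that $k\ep\ge12$. We claim that $D\gtrsim k\ep\beta\delta^2$. This is clear if $D\ge k\ep a\beta/16$. Otherwise Lemma \ref{l2}(ii) gives $t\ge ka\beta/8\ge1/\ep$, and (\ref{II}) yields
$$D\gtrsim\ep\delta^2t/a\gtrsim k\ep\beta\delta^2.$$
If $p>0$, then $k\ep\beta\gtrsim1+k\ep$. If $p=0$, then $k\ep a^2\ge1$, so $k\ep\beta\asymp k\ep a\gtrsim\sqrt{1+k\ep}$. This completes the lower bound.

For the upper bound we first show that, for every $p$,
\begin{equation}\label{up}
K\lesssim\ep^\alpha(1+k\ep).
\end{equation}
The pair $\eta=e_2$, $v=0$ has $\delta=1$ and $D\le k$, which settles $\ep\ge1/2$. For $\ep<1/2$, define $t>b$ by $\gamma u(t)=\ep$, so that $s(t)=2\ep$. Any pair as in Lemma \ref{l3} with this value of $t$ gives
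\begin{equation}\label{Ka}
K\le\ep^\alpha/a.
\end{equation}
Let $\sigma=2t/(k-2)$ and $\nu=u(\sigma)$. Take $v=(t,t,-\sigma,\dots,-\sigma)$ and $\eta=(a,a,\xi,\dots,\xi)$, where
$$\xi=\frac{\ep\nu}{1+\ep(k-3+\nu)},\qquad 2a=1-(k-2)\xi=\frac{1+\ep(k-3)(1-\nu)}{1+\ep(k-3+\nu)}\ge\frac1{1+k\ep}.$$
Substitution shows that $\xi+\ep(1-\xi)(1-\nu)=2\ep a$. So all $T_l(v_l)$ equal $2\ep a$, and $\xi\le a$. Now (\ref{Ka}) proves (\ref{up}), and with it the case $p>0$.

Let $p=0$. By (\ref{unif}), $K\le1/\ep$. It remains to prove $K\lesssim\ep^\alpha\sqrt{1+k\ep}$. This follows from $K\le1/\ep$ when $\ep$ is bounded below, and from (\ref{up}) when $k\ep$ is bounded above. We may therefore assume that $\ep$ is small and $k\ep$ is large, in terms of $q$. With $t$ as before, we then have $1\le t\le1/\ep$, and $n=\lceil\sqrt{k/\ep}\,\rceil$ satisfies $n+2\le k/2$. For $0\le r\le t$ put
$$\sigma=\frac{nr+2t}{k-n-2},\qquad a=\frac{1-u(\sigma)}2,\qquad\xi=\frac{2\ep a}{s(r)}\le a,$$
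$$v=(t,t,\underbrace{r,\dots,r}_n,-\sigma,\dots,-\sigma),\qquad\eta=(a,a,\underbrace{\xi,\dots,\xi}_n,0,\dots,0).$$
Then $v\in S$ and all $T_l(v_l)$ equal $2\ep a$. The total mass of $\eta$ is the continuous function $N(r)=2a(1+n\ep/s(r))$.

At $r=0$ we have $2a\le L\sigma\le4L/(k\ep)$, so $N(0)\lesssim(k\ep)^{-1/2}$. For $r\ge1$ we have $\sigma\ge n/k$, so $a\gtrsim n/k$ by (\ref{u1}). In particular $N(t)=(n+2)a\gtrsim1/\ep$. Hence $N(0)<1<N(t)$, and we choose $r$ with $N(r)=1$. If $r\ge1$, then $a\gtrsim n/k\ge(k\ep)^{-1/2}$. If $r<1$, then $s(r)\ge u(1)$, and $N(r)=1$ again gives $a\gtrsim(k\ep)^{-1/2}$. Now (\ref{Ka}) finishes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t3}}]
In this proof the constants may depend on $\gamma_0$, so $\ep\asymp1$. We first show that $D\gtrsim\varphi(\delta)$ in the setting of Lemmas \ref{l1} and \ref{l2}.

Let $p>0$. Theorem \ref{t2} gives $D\gtrsim k\delta^2$, which suffices if $k\delta\ge1$. Let $k\delta<1$. By Lemma \ref{l2}(i), either $D\gtrsim ka\ge\delta$ or $1+t\gtrsim ka$; the second alternative is automatic when $k\ep a<4$. Under it, (\ref{II}) gives $D\gtrsim\min\{\delta,k\delta^2/\gamma\}$. Either way $D\gtrsim\varphi(\delta)$.

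Let $p=0$. Lemma \ref{l1} gives $D\gtrsim\delta^2$, which suffices if $k\ep a<4$. Otherwise Lemma \ref{l2}(i) gives $D\gtrsim ka^2\ge k\delta^3$ or $t\gtrsim ka^2$. In the second case (\ref{II}) gives $D\gtrsim\delta^2t/a\gtrsim k\delta^3$.

For $p=0$ the function $\varphi$ is convex and increasing. For $p>0$ the function $\varphi(r)/r$ is concave and increasing, so $\int_0^\delta\varphi(r)r^{-1}dr$ is convex, increasing, and lies between $\varphi(\delta)/2$ and $\varphi(\delta)$. In both cases Jensen's inequality yields $\Psi\gtrsim\varphi$.

For the converse we prove that
\begin{equation}\label{shape}
\Psi(\delta)\lesssim\delta(b+\delta)(1+k\delta).
\end{equation}
Since $\Psi(\delta)\le\Psi(1)\le k$, we may assume that $\delta$ is below a small constant. If $\delta\le1/(k-1)$, use the inequality in (\ref{unif}). By (\ref{u1}) its integrand vanishes beyond $b+C\delta$, which gives (\ref{shape}).

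If $\delta>1/(k-1)$, let $m=\lfloor1/\delta\rfloor\le k-2$ and $a=1/m\in[\delta,2\delta]$. Let $\eta$ be uniform on the classes $2,\dots,m+1$. Let $v_l=t:=\sigma(k-m-1)/(m+1)$ for $l\le m+1$, and $v_l=-\sigma$ otherwise. By (\ref{u1}) and the intermediate value theorem, we can choose $\sigma\in(b,b+Ca]$ with
$$\ep\big(1-u(\sigma)\big)=as(t)=:\theta.$$
Then $\delta(\eta,v)=a\ge\delta$, and only $l=1$ contributes to (\ref{dual}). As $T_1\ge0$ and $T_1(-\sigma)=\theta$,
$$D\le\theta(t+\sigma)\le\frac{a\sigma k}{m+1}\lesssim k\delta^2(b+\delta).$$
This proves (\ref{shape}). It gives $\Psi\lesssim\varphi$ unless $p,\gamma>0$ and $\delta\le c\gamma/k$, and that range is covered by (\ref{four}).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t4}}]
(1) We use the splitting argument of \cite{BJM,FX}. The number $\delta(\eta(x),f(x))$ is either zero or at least $\omega(x)$. Splitting its integral at the level $C_\tau r$ and using $D\ge K\delta^2$ gives
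$$\dR(f)\le C_\tau r^{\tau+1}+\frac{\dE(f)}{KC_\tau r}.$$
Take $r^{\tau+2}=\dE(f)/(KC_\tau^2)$, or let $r\to0$ if $\dE(f)=0$.

Outside (A) and (B) there are pairs with $\delta\to0$, $D=O(\delta^2)$ and gap $\omega\ge\delta/2$. For $p>0$, the pairs of Cases II--IV have this property. For $p=0$, take $\eta=(1/k,\dots,1/k)+\frac\delta2(e_2-e_1)$, $v=0$ and $\theta=\eta_2$; every term of (\ref{dual}) is then at most the integral in (\ref{unif}). Place such a pair at a point of mass $\delta^\tau$. Place the remaining mass at a point where all $\eta_l$ are positive, $\omega>1/2$, and $f$ minimizes the conditional risk. Then (\ref{noise}) holds with $C_\tau=1/2$, while $\dR(f)\ge\delta^{\tau+1}$ and $\dE(f)=O(\delta^{\tau+2})$.

(2) In the setting of Lemma \ref{l1}, some $g_l$ is nonpositive, so $\theta=T_l(g_l)\ge\min\eta$. Thus $s(t)\ge s(g_i)=\theta/a\ge\min\eta$, and (\ref{I}) with $\ep=0$ gives $D\gtrsim\delta^2(\min\eta)^\alpha$. The inequality follows from Cauchy--Schwarz.

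For optimality, fix $k$ and let $t>b$. Put $a=1/(2+(k-2)u(t))$ and
$$\eta=\big(a,a,au(t),\dots,au(t)\big),\qquad v=\Big(t,t,-\frac{2t}{k-2},\dots,-\frac{2t}{k-2}\Big).$$
All $T_l(v_l)$ equal $au(t)$. For large $t$ and small $h$ and $\delta$, Lemma \ref{l3} gives $D\lesssim u(t)^\alpha\delta^2$, while $\min\tilde\eta\asymp u(t)$. Letting $t\to\infty$ excludes every power smaller than $\alpha$.
\end{proof}

\section{Conclusion}
For two classes, the optimal comparison function of a margin loss is given by the transform of \cite{BJM}, and explicit LUM bounds were derived in \cite{FX,BFX}. For losses of the type $\gamma=0$, comparison inequalities were developed in \cite{Zh,APS,MMZ23}. Inequality (\ref{sq}) and the sufficiency of (A) are direct applications of the two-coordinate method of those works. The failure at $\gamma=1$ is the LUM analogue of an inconsistency example for the exponential loss in \cite{TB}. To our knowledge, the characterization of the linear cases, the constant (\ref{CB}), and the two-sided estimates of Theorems \ref{t2} and \ref{t3} are new.

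General results give linear inequalities for consistent polyhedral losses and square-root rates under positive curvature assumptions \cite{FW,MMZ24}. The LUM loss is neither polyhedral nor everywhere curved. Smooth surrogates with linear inequalities are the subject of \cite{CBFA} and \cite{MZ}, the latter using sum losses with a linear piece around the origin. Theorem \ref{t1} shows that such a linear piece is not enough for the family (\ref{loss}), because the unlikely classes can push the two leading scores out of it. With four or more classes, the linear comparison theorem holds only for $\gamma=0$ and $p>0$. The estimates in Theorems \ref{t2} and \ref{t3} are sharp up to constant factors, whose dependence on $p$ and $q$ we have not determined.

\end{document}
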